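\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Multipliers and property (C)]{Nontrivial limits of multipliers and Corson's property (C)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the Banach spaces in which the finite codimension of a closed convex set is necessary for all weak$^*$ cluster points of its normalized sequences of multipliers to be nonzero. They are exactly the spaces with Corson's property (C). The main step is a geometric characterization: a Banach space fails (C) if and only if some closed convex cone with empty interior contains a translate of every bounded countable set. These results hold in ZFC, for spaces of any density.
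\end{abstract}
\maketitle
M.S.C. 2020: 46B26, 46B20, 49K27, 49J53, 54A25.

\section{Introduction}
Consider the controlled system
\begin{equation}\label{eq11}
x_{t+1}=f_t(x_t,u_t),\qquad x_t\in X_t\subset X,\quad u_t\in U_t\subset U,\quad t\in\N,
\end{equation}
where $X$ and $U$ are real Banach spaces and $x_0$ is given. The reward at time $t$ is $\phi_t(x_t,u_t)$. Since the work of Blot and Chebbi \cite{BC}, a standard route to a Pontryagin principle for \eqref{eq11} has been to truncate the horizon, normalize the multipliers of the truncated problems, and take a weak$^*$ cluster point. In infinite dimension this cluster point may be zero, and then it says nothing.

Bachir and Blot \cite{BB} isolate the question which lies behind this step. One has numbers $\lambda_n\geq0$ and functionals $p_n$ on a Banach space $Z$ with $\lambda_n+\|p_n\|=1$, and the maximum condition gives $p_n(z)\leq C_z\lambda_n$ for $z$ in a closed convex set $K$. Which sets $K$ keep $(\lambda_n,p_n)$ away from the origin in the weak$^*$ topology? Propositions 3.5 and 3.9 of \cite{BB}, which extend a lemma of Li and Yong \cite[p.~142]{LY}, give a sufficient condition: $K$ has nonempty interior in a closed affine subspace of finite codimension. This condition is the usual one in infinite dimensional control; see \cite{LLZZ} for its verification in applications, and \cite{BB2} for other assumptions in discrete time.

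We prove that the condition is also necessary, for all closed convex subsets of $Z$, if and only if $Z$ has the property (C) of Corson \cite{Co}. This property says that every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. We refer to \cite{Po} for its basic theory and to \cite{MP} for recent work.

The difficult part is to construct a counterexample in an arbitrary space without (C). We show that such a space always carries a weak$^*$ null sequence of functionals of length $\omega_1$ which is triangular with respect to a bounded family of vectors. It follows that (C), which concerns all families of closed convex sets, can be tested on families of translates of a single cone, or of the unit ball of a single equivalent norm. It also follows that the existence of an interior point of a closed convex set can be checked on separable subspaces exactly when the space has (C).

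Two earlier results are close to ours. Fabian and Mordukhovich \cite{FM} compared the sequential and topological normal compactness of sets; for the link with finite codimension in the convex case, see \cite{BLM}. They proved that the two notions agree in a class which contains the weakly compactly generated spaces. They gave counterexamples when the dual ball is not weak$^*$ sequentially compact, and in certain Asplund spaces. Matou\v{s}kov\'a and Stegall \cite{MS} proved that a separable Banach space is nonreflexive if and only if some closed convex set with empty interior contains a translate of every compact set. Theorem \ref{thm23} is an uncountable counterpart of their theorem.

Our proof uses an argument of Pol \cite{Po} and adapts the method by which Juh\'asz and Szentmikl\'ossy \cite{JS} obtained convergent free sequences in compact spaces. Their theorem alone does not suffice here, since we need one-sided linear inequalities with a uniform bound, and not only the separation of closures.

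Section 2 contains the statements. In Section 3 we construct the long sequence, the cone and the norm. Section 4 treats sequences of multipliers, and the main theorems are proved in Section 5. Section 6 gives applications to separable reduction and to sequential normal compactness.

\section{The main results}
All spaces are real. We write $B_Z$ and $S_Z$ for the closed unit ball and the unit sphere of $Z$, and ${\rm co}(A)$ for the convex hull of $A$. The space $\R\times Z^*$ carries its weak$^*$ topology.

\begin{definition}\label{def21}
Let $K$ be a nonempty closed convex subset of a Banach space $Z$.
\begin{enumerate}
\item[(a)] $K$ is of \emph{finite codimension} if, for some (equivalently, every) $a\in K$, the closed linear span $V$ of $K-a$ has finite codimension in $Z$ and $K-a$ has nonempty interior in $V$.
\item[(b)] A \emph{multiplier sequence} for $K$ is a sequence $(\lambda_n,p_n)_n$ in $[0,+\infty)\times Z^*$ such that $\lambda_n+\|p_n\|=1$ for all $n$ and
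$$\forall z\in K,\ \exists C_z\in\R,\ \forall n,\qquad p_n(z)\leq C_z\lambda_n.$$
\item[(c)] $K$ is \emph{nondegenerate} if $(0,0)$ is not a cluster point of any multiplier sequence for $K$. It is \emph{sequentially nondegenerate} if no multiplier sequence for $K$ converges to $(0,0)$.
\end{enumerate}
\end{definition}

In a separable space the two notions in (c) coincide. In general a multiplier sequence has cluster points but need not have a convergent subsequence.

\begin{theorem}\label{thm22}
In every Banach space $Z$, the closed convex sets of finite codimension are nondegenerate. Moreover, the following assertions are equivalent.
\begin{enumerate}
\item $Z$ has property (C).
\item Every nondegenerate closed convex subset of $Z$ is of finite codimension.
\item Every nondegenerate closed convex cone in $Z$ is of finite codimension.
\end{enumerate}
\end{theorem}

The second theorem is the geometric core of the paper. For an uncountable cardinal $\kappa$, we say that $Z$ has $(C_\kappa)$ if every family of closed convex subsets of $Z$ with empty intersection has a subfamily of cardinality less than $\kappa$ with empty intersection. Thus (C) is $(C_{\omega_1})$.

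A \emph{triangular system of length $\kappa$} is a bounded family $(z_\alpha,g_\alpha)_{\alpha<\kappa}$ in $Z\times Z^*$ such that
\begin{equation}\label{eq21}
g_\alpha(z_\beta)=0\quad\text{if }\beta<\alpha,\qquad\qquad g_\alpha(z_\beta)\geq1\quad\text{if }\beta\geq\alpha.
\end{equation}
We call it \emph{null} if for every $z\in Z$ there is $\gamma<\kappa$ such that $g_\alpha(z)=0$ for all $\alpha\geq\gamma$.

\begin{theorem}\label{thm23}
Let $Z$ be a Banach space and $\kappa$ an uncountable regular cardinal. The following assertions are equivalent.
\begin{enumerate}
\item $Z$ fails $(C_\kappa)$.
\item $Z$ has a null triangular system of length $\kappa$.
\item There is a closed convex cone $K\subset Z$ with empty interior and $K\cap(-K)=\{0\}$ which contains a translate of every bounded set of cardinality less than $\kappa$.
\item There is a closed convex subset of $Z$ with empty interior which contains a translate of every subset of $B_Z$ of cardinality less than $\kappa$.
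\item For some equivalent norm on $Z$, there is a family of closed balls of radius one with empty intersection, in which every subfamily of cardinality less than $\kappa$ has a common point.
\end{enumerate}
\end{theorem}

The third theorem explains what nondegeneracy means for \eqref{eq11}. We call a process $(\hat x_t,\hat u_t)_t$ \emph{optimal} if, for every $T$, it maximizes $\sum_{t=0}^T\phi_t(x_t,u_t)$ among the processes with $x_0=\hat x_0$ and $x_{T+1}=\hat x_{T+1}$. Each of the three optimality criteria of \cite{BB} implies this one \cite[Lemma 4.1]{BB}. We set $R_t:=\bigcup_{\tau\geq0}\tau(U_t-\hat u_t)$ and use the following assumptions.
\begin{enumerate}
\item[(H1)] For all $t$, the set $X_t$ is open and $U_t$ is closed and convex. The maps $f_t$ and $\phi_t$ are defined on a neighborhood of $(\hat x_t,\hat u_t)$ in $X\times U$, $f_t$ is of class $C^1$ there, and $\phi_t$ is Fr\'echet differentiable at that point.
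\end{enumerate}
We denote by $M_t,N_t,a_t,b_t$ the values of $D_1f_t,D_2f_t,D_1\phi_t,D_2\phi_t$ at $(\hat x_t,\hat u_t)$.
\begin{enumerate}
\item[(H2)] $M_t(X)+N_t(R_t)=X$ for all $t\geq1$.
\end{enumerate}
A \emph{multiplier of horizon $T$} is a list $(\lambda,p_1,\dots,p_{T+1})\in[0,+\infty)\times(X^*)^{T+1}$ such that
\begin{align}
p_t&=p_{t+1}\circ M_t+\lambda a_t &&(1\leq t\leq T),\label{eq22}\\
0&\geq\langle p_{t+1}\circ N_t+\lambda b_t,\,u-\hat u_t\rangle &&(0\leq t\leq T,\ u\in U_t).\label{eq23}
\end{align}
We complete the list with $p_t=0$ for $t>T+1$, and we take cluster points for the product of the weak$^*$ topologies.

\begin{theorem}\label{thm24}
Let $K$ be a nonempty closed convex subset of the Banach space $X$.
\begin{enumerate}
\item Assume that $K$ is nondegenerate. Consider an optimal process which satisfies (H1), (H2) and $K\subset N_s(R_s)$ for some $s\in\N$. Then for each $T\geq s$ there is a multiplier $(\lambda^T,(p^T_t)_t)$ of horizon $T$ with $\lambda^T+\|p^T_{s+1}\|=1$. Any such sequence has cluster points as $T\to+\infty$. Each cluster point $(\lambda,(p_t)_t)$ satisfies \eqref{eq22} and \eqref{eq23} at all times, and $(\lambda,p_t)\neq(0,0)$ for all $t>s$.
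\item Assume that $K$ is not nondegenerate. Then there is a problem with an optimal process which satisfies (H1), (H2) and $K\subset N_0(R_0)$, and for which some sequence of multipliers, normalized in this way, has zero as a cluster point.
\end{enumerate}
\end{theorem}

\begin{remark}
Thus finite codimension is the weakest condition on $K$ under which this passage to the limit never degenerates if and only if $X$ has (C). Assertion (2) concerns the passage to the limit; it does not exclude the existence of other multipliers. Assertion (1) needs neither the separability of $X$ nor the closed range assumption (A5) of \cite{BB}. On the other hand, it assumes that $U_t$ is closed, and it uses $R_t$ where \cite{BB} uses the closure of $R_t$.
\end{remark}

\section{Preliminary results on Banach spaces}
In this section $\kappa$ is an uncountable regular cardinal. We first obtain a triangular system, then make it null, and finally use it to build a cone and a norm.

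We need two published results. A \emph{local $\pi$-base} at a point $h$ of a topological space $H$ is a family of nonempty open subsets of $H$ such that every neighborhood of $h$ contains one of them.

\begin{theorem}[Shapirovskii \cite{Sh}; see {\cite[3.18]{Ju}}]\label{thm31}
If a compact Hausdorff space cannot be mapped continuously onto $[0,1]^\kappa$, then each of its nonempty closed subspaces $H$ has a point with a local $\pi$-base in $H$ of cardinality less than $\kappa$.
\end{theorem}

\begin{theorem}[Talagrand \cite{Ta}]\label{thm32}
If $(B_{Z^*},w^*)$ can be mapped continuously onto $[0,1]^\kappa$, then the Banach space $Z$ contains an isomorphic copy of $\ell^1(\kappa)$.
\end{theorem}

We also use the following form of the Hahn-Banach theorem.
\begin{enumerate}
\item[(HB)] If $Y$ is a linear subspace of a normed space and $C$ is a nonempty convex set with ${\rm dist}(Y,C)\geq\varepsilon>0$, then there is a functional $g$ of norm $1/\varepsilon$ with $g=0$ on $Y$ and $g\geq1$ on $C$.
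\end{enumerate}
To see this, separate $C+Y$ from the open ball of center $0$ and radius $\varepsilon$.

\subsection{Triangular systems}
The next lemma is essentially known. Its argument goes back to Pol \cite{Po}; see also \cite{GJM}.

\begin{lemma}\label{lem33}
If $Z$ fails $(C_\kappa)$, then $Z$ has a triangular system of length $\kappa$.
\end{lemma}

\begin{proof}
Call a nonempty family of nonempty closed convex sets a \emph{$\kappa$-family} if it is stable under intersections of fewer than $\kappa$ members and has empty intersection. By the hypothesis and the regularity of $\kappa$, such a family exists. If a closed ball meets every member of a $\kappa$-family, then the traces on that ball form a $\kappa$-family. Some ball $nB_Z$ meets every member, because otherwise a countable subfamily would have empty intersection. Hence there is a $\kappa$-family $\mathcal C_0$ of subsets of a fixed ball $B_0$.

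We claim that there are $\varepsilon>0$ and a $\kappa$-family $\mathcal C$ of subsets of $B_0$ such that every closed ball of radius $\varepsilon$ is disjoint from some member of $\mathcal C$. Suppose not. Then, for $n\geq1$, we can choose inductively a closed ball $B_n$ of radius $2^{-n}$ which meets every member of $\mathcal C_{n-1}$, and let $\mathcal C_n$ be the family of traces. For each $C\in\mathcal C_0$, the closed sets $C\cap B_1\cap\dots\cap B_n$ are nonempty and decreasing, and their diameters tend to zero. By completeness, $\bigcap_nB_n$ is a single point, and it belongs to every $C\in\mathcal C_0$. This contradiction proves the claim.

Suppose that a subspace $Y$ has a dense subset of cardinality less than $\kappa$. Applying the claim at each point of this subset and intersecting, we find $C\in\mathcal C$ with ${\rm dist}(Y,C)\geq\varepsilon$.

We now proceed by recursion on $\alpha<\kappa$. Let $Y_\alpha$ be the linear span of $\{z_\beta:\beta<\alpha\}$. Choose $C_\alpha\in\mathcal C$ with ${\rm dist}(Y_\alpha,C_\alpha)\geq\varepsilon$, let $g_\alpha$ be given by (HB), and choose $z_\alpha\in\bigcap_{\gamma\leq\alpha}C_\gamma$. The resulting family is bounded and satisfies \eqref{eq21}.
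\end{proof}

\subsection{The main lemma}
The functionals of Lemma \ref{lem33} are eventually zero at each point of the closed span of the vectors $z_\beta$, but we have no control over them on the rest of $Z$. Passing to a subfamily does not help in general: in $Z=\ell^\infty(\kappa)$ they may be the coordinate functionals.

\begin{lemma}\label{lem34}
If $Z$ has a triangular system of length $\kappa$, then it has a null triangular system of length $\kappa$.
\end{lemma}

\begin{proof}
\emph{First case: $Z$ contains a copy of $\ell^1(\kappa)$.} We build a new system. Let $(e_\beta)_{\beta<\kappa}$ be a family in $Z$ which is equivalent to the unit vector basis of $\ell^1(\kappa)$. Let $\mu$ be the uniform product probability on the product $\sigma$-algebra of $\{-1,1\}^\kappa$, and let $r_\beta$ be the coordinate functions. The rule $e_\beta\mapsto r_\beta$ defines a bounded operator from the closed span of the $e_\beta$ into $L^\infty(\mu)$. Since $L^\infty(\mu)$ is an injective Banach space \cite{Na}, it extends to a bounded operator $S:Z\to L^\infty(\mu)$.

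Let $E_\alpha\subset L^\infty(\mu)$ be the subspace of the functions which are measurable with respect to $\{r_\beta:\beta<\alpha\}$. A measurable function depends on countably many coordinates, so
\begin{equation}\label{eq31}
L^\infty(\mu)=\bigcup_{\alpha<\kappa}E_\alpha.
\end{equation}
Take $v\in E_\alpha$ and $c\in{\rm co}\{r_\beta:\beta\geq\alpha\}$. The events $\{c=1\}$ and $\{c=-1\}$ have positive probability and are independent of $v$. Hence at least one of the events $\{c=1,\,v\leq0\}$ and $\{c=-1,\,v\geq0\}$ has positive probability, and $\|c-v\|_\infty\geq1$.

By (HB), there is $\psi_\alpha\in L^\infty(\mu)^*$ of norm one which vanishes on $E_\alpha$ and satisfies $\psi_\alpha(r_\beta)\geq1$ for $\beta\geq\alpha$. Then $(e_\alpha,\psi_\alpha\circ S)_{\alpha<\kappa}$ is a triangular system, and it is null by \eqref{eq31}.
\vskip2mm
\emph{Second case: $Z$ contains no copy of $\ell^1(\kappa)$.} Let $(z_\alpha,g_\alpha)_{\alpha<\kappa}$ be the given system, and let $\mathbb B$ be a closed ball of $Z^*$ which contains all the $g_\alpha$. Open sets and closures refer to the compact space $(\mathbb B,w^*)$. Set
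$$H_\gamma:=\overline{\{g_\alpha:\alpha\geq\gamma\}},\qquad H:=\bigcap_{\gamma<\kappa}H_\gamma.$$
The set $H$ is nonempty and closed, and its elements vanish at every $z_\beta$.

By Theorems \ref{thm31} and \ref{thm32}, some $h\in H$ has a local $\pi$-base $(V_i)_{i\in I}$ in $H$ with $|I|<\kappa$. Since $\mathbb B$ is a regular space, there are open sets $W_i\subset\mathbb B$ such that
$$W_i\cap H\neq\emptyset,\qquad \overline{W_i}\cap H\subset V_i.$$
For every $\gamma<\kappa$ and $i\in I$, the open set $W_i$ meets $H_\gamma$. We can therefore choose $\alpha(\gamma,i)\geq\gamma$ with $g_{\alpha(\gamma,i)}\in W_i$.

For an open neighborhood $O$ of $h$ in $\mathbb B$, put $I_O:=\{i\in I:V_i\subset O\}$. These sets are nonempty and $I_{O\cap O'}=I_O\cap I_{O'}$, so they all belong to some ultrafilter $\mathcal U$ on $I$. Define
$$h_\gamma:=w^*\text{-}\lim_{i,\,\mathcal U}\,g_{\alpha(\gamma,i)}\in\mathbb B.$$

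We show that $(h_\gamma)_{\gamma<\kappa}$ converges to $h$. Fix an open neighborhood $O$ of $h$. For $i\in I_O$, the compact sets $\overline{W_i}\cap H_\gamma$ decrease with $\gamma$, and their intersection lies in $O$. Hence $\overline{W_i}\cap H_{\gamma(i)}\subset O$ for some $\gamma(i)<\kappa$. Since $\kappa$ is regular, $\bar\gamma:=\sup_{i\in I_O}\gamma(i)<\kappa$. For $\gamma\geq\bar\gamma$ we have $g_{\alpha(\gamma,i)}\in O$ for all $i\in I_O$, and so $h_\gamma\in\overline O$.

Given $z\in Z$, apply this to the countably many neighborhoods defined by $|(g-h)(z)|<1/n$. As $\kappa$ has uncountable cofinality, we obtain
\begin{equation}\label{eq32}
h_\gamma(z)=h(z)\quad\text{for all sufficiently large }\gamma<\kappa.
\end{equation}

It remains to recover the triangular form. Put $\delta(\gamma):=\sup_{i\in I}\alpha(\gamma,i)$, so that $\gamma\leq\delta(\gamma)<\kappa$. Passing to the limit along $\mathcal U$ in \eqref{eq21} gives
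\begin{equation}\label{eq33}
h_\gamma(z_\beta)=0\quad\text{if }\beta<\gamma,\qquad\qquad h_\gamma(z_\beta)\geq1\quad\text{if }\beta\geq\delta(\gamma).
\end{equation}
Choose recursively ordinals $\gamma_\xi<\kappa$, for $\xi<\kappa$, such that $\gamma_\xi>\delta(\gamma_\eta)$ whenever $\eta<\xi$. Set
$$\tilde z_\xi:=z_{\delta(\gamma_\xi)},\qquad \tilde g_\xi:=h_{\gamma_\xi}-h.$$
This family is bounded. If $\eta<\xi$ then $\delta(\gamma_\eta)<\gamma_\xi$, and if $\eta\geq\xi$ then $\delta(\gamma_\eta)\geq\delta(\gamma_\xi)$. Since $h$ vanishes at every $z_\beta$, \eqref{eq33} shows that the family is triangular. It is null by \eqref{eq32}.
\end{proof}

\begin{remark}
Lemma \ref{lem34} is false for systems of length $\omega$. In $\ell^\infty$, the indicator functions of $\{0,\dots,n\}$ and the coordinate functionals form a triangular system. However, for any triangular system $(z_n,g_n)_n$, a weak$^*$ cluster point $z^{**}$ of $(z_n)_n$ in the bidual satisfies $z^{**}(g_n)\geq1$ for all $n$. So $(g_n)_n$ is not weakly null. By Grothendieck's theorem, a weak$^*$ null sequence in $(\ell^\infty)^*$ is weakly null \cite[Chapter VII]{Di}. Hence no such system in $\ell^\infty$ is null.
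\end{remark}

\subsection{A cone and a norm}
A null triangular system remains one when we delete an initial segment and reindex.

\begin{proposition}\label{prop36}
If $Z$ has a null triangular system $(z_\alpha,g_\alpha)_{\alpha<\kappa}$, then assertions (3) and (5) of Theorem \ref{thm23} hold.
\end{proposition}

\begin{proof}
\emph{The cone.} Choose $e\in S_Z$ and $e^*\in S_{Z^*}$ with $e^*(e)=1$. After deleting an initial segment, we have $g_\alpha(e)=0$ for all $\alpha$. Define
$$K:=\{z\in Z:\ \|z\|\leq2e^*(z)\ \text{ and }\ g_\alpha(z)\geq0\text{ for all }\alpha<\kappa\}.$$
This is a closed convex cone with $K\cap(-K)=\{0\}$. Each point of $K$ is annihilated by some $g_\alpha$, which is a nonzero functional and is nonnegative on $K$. Hence $K$ has empty interior.

Let $D$ be a nonempty bounded set with $|D|<\kappa$. By regularity, there is $\beta<\kappa$ such that $g_\alpha=0$ on $D$ for all $\alpha>\beta$. Put
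$$m:=\sup\{|g_\alpha(d)|:\alpha<\kappa,\ d\in D\},\qquad D':=D+mz_\beta.$$
By \eqref{eq21}, $g_\alpha\geq0$ on $D'$ if $\alpha\leq\beta$, and $g_\alpha=0$ on $D'$ if $\alpha>\beta$. With $\tau:=3\sup_{d\in D'}\|d\|$, every $d\in D'$ satisfies
$$\|d+\tau e\|\leq\tau+\|d\|\leq2\tau-2\|d\|\leq2e^*(d+\tau e).$$
Therefore $D+mz_\beta+\tau e\subset K$.
\vskip2mm
\emph{The norm.} The function $\gamma\mapsto\sup\{g_\alpha(z_\beta):\alpha,\beta\geq\gamma\}$ is real valued and nonincreasing on $\kappa$, so it is eventually constant. After deleting an initial segment, we may assume that it is constant, with value $M\geq1$. Put $r:=M-\frac12$, $R:=2\sup_\beta\|z_\beta\|$ and
$$|z|:=\max\Big\{\frac{\|z\|}{R},\ \frac1r\sup_{\alpha<\kappa}|g_\alpha(z)|\Big\}.$$
This is an equivalent norm. Consider its closed balls of radius one centered at the points $z_\gamma$.

Let $\gamma\leq\beta$. The number $g_\alpha(z_\gamma-\frac12z_\beta)$ is zero if $\alpha>\beta$, and it lies in $[-\frac M2,M-\frac12]\subset[-r,r]$ if $\alpha\leq\beta$. Also $\|z_\gamma-\frac12z_\beta\|\leq R$. So $\frac12z_\beta$ belongs to all the balls with index $\gamma\leq\beta$. By regularity, every subfamily of cardinality less than $\kappa$ has a common point.

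Finally, given $z\in Z$, choose $\gamma$ such that $g_\alpha(z)=0$ for $\alpha\geq\gamma$. There are $\alpha,\beta\geq\gamma$ with $g_\alpha(z_\beta)>r$, and then $|z_\beta-z|>1$. So the whole family has empty intersection.
\end{proof}

\section{Sequences of multipliers}
Both kinds of nondegeneracy are invariant under translations. Indeed, for $a\in Z$, the map
$$(\lambda,p)\longmapsto\frac{(\lambda+|p(a)|,\ p)}{1+|p(a)|}$$
is weak$^*$ continuous, fixes the origin, and turns multiplier sequences for $K$ into multiplier sequences for $K+a$.

The first lemma is the Baire category argument of \cite[Lemma 3.3]{BB}, carried out in a separable subspace.

\begin{lemma}\label{lem41}
Let $K\subset Z$ be closed and convex, and let $V$ be a closed subspace of finite codimension. Suppose that for every closed separable subspace $Y\subset V$ there are $a\in Z$ and $r>0$ with $a+rB_Y\subset K$. Then $K$ is nondegenerate.
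\end{lemma}

\begin{proof}
Let $(\lambda_n,p_n)_n$ be a multiplier sequence for $K$. Choose a closed separable subspace $Y\subset V$ with $\|p_n|_Y\|=\|p_n|_V\|$ for all $n$, and take $a$ and $r$ as in the hypothesis. The closed sets
$$F_m:=\{y\in rB_Y:\ p_n(a+y)\leq m\lambda_n\text{ for all }n\},\qquad m\in\N,$$
cover $rB_Y$, so one of them has nonempty interior in $Y$. Thus there are $b\in Z$, $\rho>0$ and $m$ such that $p_n\leq m\lambda_n$ on $b+\rho B_Y$ for all $n$. This gives
$$\rho\,\|p_n|_V\|\leq m\lambda_n-p_n(b).$$
Let $e_1,\dots,e_d$ be a basis of a complement of $V$. On $Z^*$, the norm is equivalent to $p\mapsto\|p|_V\|+\sum_j|p(e_j)|$. Hence there is a constant $L$ such that, for all $n$,
$$1=\lambda_n+\|p_n\|\leq L\Big(\lambda_n+|p_n(b)|+\sum_{j=1}^d|p_n(e_j)|\Big).$$
So the sequence avoids a weak$^*$ neighborhood of the origin.
\end{proof}

\begin{lemma}\label{lem42}
If $Z$ has property (C), then every nondegenerate closed convex set $K\subset Z$ is of finite codimension.
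\end{lemma}

\begin{proof}
We may assume that $0\in K$. Put $K_1:=K\cap B_Z$, and let $V$ be the closed span of $K$, which is also the closed span of $K_1$. For $p$ in $Z^*$ or in $V^*$, put $\theta(p):=\sup_{K_1}p\geq0$. By convexity, $p(z)\leq(1+\|z\|)\theta(p)$ for all $z\in K$. This has the following consequence.
\begin{enumerate}
\item[$(*)$] If $D\subset Z^*$ is countable and $\|p\|\geq1$ for all $p\in D$, then $(0,0)$ is not in the closure of $\{(\theta(p),p):p\in D\}$.
\end{enumerate}
Indeed, otherwise we could divide each pair by $\theta(p)+\|p\|\geq1$ and enumerate the results. This would give a multiplier sequence for $K$ which clusters at the origin.

If $Z/V$ were infinite dimensional, the Josefson-Nissenzweig theorem \cite[Chapter XII]{Di} would give a weak$^*$ null sequence of norm one functionals which vanish on $V$. This contradicts $(*)$, so $V$ has finite codimension.

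Suppose that $K$ has empty interior in $V$. For $k\geq1$, let
$$A_k:=\{p\in S_{V^*}:\theta(p)\leq1/k\}.$$
We claim that no $z\in V$ satisfies $p(z)\leq-1$ for all $p\in A_k$. Assume that $z$ does. Put $\tau:=1/(k(1+\|z\|))$ and take $y\in B_V$ and $p\in S_{V^*}$. If $p\in A_k$, then $p(\tau(z+y))\leq0\leq\theta(p)$. If $p\notin A_k$, then $p(\tau(z+y))\leq1/k<\theta(p)$. By the separation theorem, $\tau(z+B_V)\subset K_1$. This contradiction proves the claim.

By property (C), there is a countable set $D_k\subset A_k$ such that the closed convex sets $\{z\in V:p(z)\leq-1\}$, $p\in D_k$, have empty intersection. By homogeneity,
$$\sup_{p\in D_k}p(z)\geq0\qquad\text{for all }z\in V.$$
Given $y_1,\dots,y_m\in K_1$, we can therefore find $p\in D_k$ with $p(y_1+\dots+y_m)>-1/k$. Since $p(y_j)\leq1/k$ for each $j$, we get
$$\theta(p)\leq1/k\qquad\text{and}\qquad|p(y_j)|\leq m/k\quad(1\leq j\leq m).$$
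Here $k$ is arbitrary, the span of $K_1$ is dense in $V$, and all these functionals have norm one. Hence $(0,0)$ lies in the weak$^*$ closure of $\{(\theta(p),p):p\in\bigcup_kD_k\}$ in $\R\times V^*$.

Let $P$ be a bounded projection of $Z$ onto $V$. The map $p\mapsto p\circ P$ is weak$^*$ continuous, preserves $\theta$ and does not decrease norms. So the image of $\bigcup_kD_k$ contradicts $(*)$.
\end{proof}

\section{Proofs of the main theorems}

\begin{proof}[\bf Proof of Theorem \ref{thm23}]
Lemmas \ref{lem33} and \ref{lem34} show that (1) implies (2). By Proposition \ref{prop36}, (2) implies (3) and (5). Clearly (3) implies (4), and (5) implies (1).

Let $K$ be as in (4), and consider the closed convex sets $K-x$, $x\in B_Z$. Every subfamily of cardinality less than $\kappa$ has a common point. A point $a$ common to all of them would satisfy $a+B_Z\subset K$, which is impossible. So (4) implies (1).
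\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm22}]
The first statement follows from Lemma \ref{lem41}. By Lemma \ref{lem42}, (1) implies (2), and (2) obviously implies (3).

Suppose that $Z$ fails (C), and let $K$ be the cone given by Theorem \ref{thm23} for $\kappa=\omega_1$. If $Y$ is a closed separable subspace, then $K$ contains a translate of a countable dense subset of $B_Y$. Being closed, it contains a translate of $B_Y$. By Lemma \ref{lem41} with $V=Z$, the cone $K$ is nondegenerate. But $K-K=Z$ and $K$ has empty interior, so $K$ is not of finite codimension. Thus (3) implies (1).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm24}]
We prove (1) in three steps.

\emph{Estimates.} Let $Q_t:=(U_t-\hat u_t)\cap B_U$, which generates the cone $R_t$. For $t\geq1$, the convex set $M_t(B_X)+N_t(Q_t)$ is absorbing by (H2). By Baire's theorem, its closure contains a ball $r_tB_X$ with $r_t>0$. Hence
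\begin{equation}\label{eq51}
r_t\|q\|\leq\|q\circ M_t\|+\sup_{Q_t}\,q\circ N_t\qquad(q\in X^*).
\end{equation}
For a multiplier of horizon $T\geq s$ and $1\leq t\leq T$, relations \eqref{eq22}, \eqref{eq23} and \eqref{eq51} give
$$r_t\|p_{t+1}\|\leq\|p_t\|+\lambda(\|a_t\|+\|b_t\|),\qquad\|p_t\|\leq\|M_t\|\,\|p_{t+1}\|+\lambda\|a_t\|.$$
As in \cite[Lemma 4.7]{BB}, we deduce that there are constants $c_t$, independent of $T$, such that
\begin{equation}\label{eq52}
\|p_t\|\leq c_t(\lambda+\|p_{s+1}\|)\qquad(t\geq1).
\end{equation}

\emph{Finite horizon.} Fix $T\geq s$. For $u=(u_0,\dots,u_T)$ near $\hat u:=(\hat u_0,\dots,\hat u_T)$, let $G(u)$ be the resulting state at time $T+1$, and let $J(u)$ be the sum of the rewards up to time $T$. Then $G$ is of class $C^1$ and $J$ is Fr\'echet differentiable at $\hat u$. Moreover, $\hat u$ is a local maximizer of $J$ on $\prod_{t\leq T}U_t$ under the constraint $G(u)=\hat x_{T+1}$. The operator $\Lambda:=DG(\hat u)$ is given by
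$$\Lambda v=\sum_{t=0}^TM_T\cdots M_{t+1}N_tv_t.$$

Suppose first that $\Lambda(\prod_tR_t)=X$. Under this regularity condition, the multiplier rule of Zowe and Kurcyusz \cite{ZK} gives $q\in X^*$ such that $DJ(\hat u)+q\circ\Lambda\leq0$ on $\prod_tR_t$. Put $\lambda:=1$ and $p_{T+1}:=q$, and define $p_T,\dots,p_1$ by \eqref{eq22}. By the chain rule,
$$(DJ(\hat u)+q\circ\Lambda)(v)=\sum_{t=0}^T\langle p_{t+1}\circ N_t+b_t,v_t\rangle,$$
so \eqref{eq23} holds.

Suppose now that $\Lambda(\prod_tR_t)\neq X$. Then $0$ is not an interior point of $\Lambda(\prod_tQ_t)$. A continuous linear image of a bounded closed convex subset of a Banach space has the same interior as its closure \cite[Lemma 1]{Ro}. By separation, there are $q^n\in S_{X^*}$, $n\geq1$, with $q^n\leq1/n$ on $\Lambda(\prod_tQ_t)$. Put $q^n_{T+1}:=q^n$ and $q^n_t:=q^n_{t+1}\circ M_t$ for $1\leq t\leq T$. Then
\begin{equation}\label{eq53}
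\sup_{Q_t}\,q^n_{t+1}\circ N_t\leq1/n\qquad(0\leq t\leq T).
\end{equation}
By \eqref{eq51}, $r_t\|q^n_{t+1}\|\leq\|q^n_t\|+1/n$ for $1\leq t\leq T$, and so $\liminf_n\|q^n_{s+1}\|>0$. Since $K\subset N_s(R_s)$, \eqref{eq53} shows that the pairs $(1/n,q^n_{s+1})$ become a multiplier sequence for $K$ after multiplication by bounded positive factors.

Let $(p_1,\dots,p_{T+1})$ be a weak$^*$ cluster point of the bounded sequence $(q^n_1,\dots,q^n_{T+1})_n$. Together with $\lambda=0$, it satisfies \eqref{eq22} and \eqref{eq23}. Since $K$ is nondegenerate, $p_{s+1}\neq0$.

In both cases $\lambda+\|p_{s+1}\|>0$, and we can normalize.

\emph{Passage to the limit.} By \eqref{eq52}, any sequence of normalized multipliers lies in the compact set $[0,1]\times\prod_tc_tB_{X^*}$, so it has cluster points. For each $t$, conditions \eqref{eq22} and \eqref{eq23} are weak$^*$ closed, so every cluster point $(\lambda,(p_t)_t)$ satisfies them.

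If $z=N_sv\in K$ with $v\in R_s$, then \eqref{eq23} gives $p^T_{s+1}(z)\leq-b_s(v)\lambda^T$. Thus $(\lambda^T,p^T_{s+1})_T$ is a multiplier sequence for $K$, and $(\lambda,p_{s+1})\neq(0,0)$. By \eqref{eq22}, $(\lambda,p_t)\neq(0,0)$ for all $t>s$. This proves (1).
\vskip2mm
For (2), let $(\mu_n,q_n)_{n\in\N}$ be a multiplier sequence for $K$ which clusters at the origin. Take $x_0=0$, $X_t=X$, $U=X\times\R$ and, for every $t$,
$$U_t:=\{(z,c):\ c\geq0\text{ and }q_n(z)\leq c\mu_n\text{ for all }n\}.$$
Set $f_0(x,(z,c)):=z$ and $\phi_0(x,(z,c)):=-c$. For $t\geq1$, set $f_t(x,u):=x$ and $\phi_t:=0$. All rewards are nonpositive, so the zero process is optimal. It satisfies (H1), (H2) and $K\subset N_0(R_0)$. For each $T$, the list $(\mu_T,q_T,\dots,q_T)$ is a normalized multiplier of horizon $T$, and zero is a cluster point of these lists.
\end{proof}

\section{Appendix: further applications}
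Interior point assumptions, such as Slater's condition or the assumption on the positive cone in \cite[Theorem 2.3]{BB}, are common in optimization. Our first application says when they can be checked on separable subspaces.

\begin{corollary}\label{cor61}
For a Banach space $Z$, the following assertions are equivalent.
\begin{enumerate}
\item $Z$ has property (C).
\item A closed convex set $K\subset Z$ has nonempty interior whenever each separable subspace of $Z$ lies in a closed separable subspace $Y$ such that $K\cap Y$ has nonempty interior in $Y$.
\end{enumerate}
\end{corollary}

\begin{proof}
A set $K$ which satisfies the hypothesis of (2) is nondegenerate by Lemma \ref{lem41}, and $K-K$ spans $Z$. If $Z$ has (C), then $K$ has nonempty interior by Lemma \ref{lem42}.

If $Z$ fails (C), let $K$ be the cone of Theorem \ref{thm23} for $\kappa=\omega_1$. Given a closed separable subspace $Y_0$, choose $a$ with $a+B_{Y_0}\subset K$, and put $Y:=Y_0+\R a$. Then $K\cap Y$ contains the cone generated by $a+B_{Y_0}$, which is a neighborhood of $a$ in $Y$. So (2) fails.
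\end{proof}

We end with the sequential form of the question, which is the form of \cite[Proposition 3.5]{BB} and of \cite{FM}. A closed convex set $K$ is \emph{sequentially normally compact} at $x\in K$ if $\|p_n\|\to0$ for every weak$^*$ null sequence $(p_n)_n$ which satisfies
\begin{equation}\label{eq61}
p_n(z-x_n)\leq\varepsilon_n\|z-x_n\|\qquad(z\in K)
\end{equation}
for some $x_n\to x$ in $K$ and some $\varepsilon_n\downarrow0$. By \cite{BLM}, a closed convex subset of a Banach space is compactly epi-Lipschitzian if and only if it is of finite codimension.

\begin{corollary}\label{cor62}
Every Banach space without property (C) contains a closed convex cone which is sequentially normally compact at each of its points and is not compactly epi-Lipschitzian.
\end{corollary}

\begin{proof}
By Theorem \ref{thm22}, it suffices to show that a nondegenerate set $K$ is sequentially normally compact at every $x\in K$. We may assume that $x=0$. Let $(p_n)_n$ be weak$^*$ null, hence bounded, and satisfy \eqref{eq61}. Then
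$$\lambda_n:=\varepsilon_n(1+\|x_n\|)+|p_n(x_n)|\longrightarrow0,\qquad p_n(z)\leq(1+\|z\|)\lambda_n\quad(z\in K).$$
If the norms $\|p_n\|$ were bounded away from zero along a subsequence, normalization would give a multiplier sequence which converges to the origin.
\end{proof}

So (C) is also necessary for the converse of the sequential lemma. We do not claim that it is sufficient in all spaces, but it is sufficient in two classes.

A space is \emph{weakly Lindel\"of determined} if its dual ball is a Corson compact in the weak$^*$ topology. In a Corson compact, every point of the closure of a set is the limit of a sequence from that set. A space with a Markushevich basis has (C) if and only if it is weakly Lindel\"of determined \cite[Theorem 3.3]{VWZ}.

The cardinal $\mathfrak p$ is the least size of a family of subsets of $\N$ whose finite intersections are infinite, but such that no infinite set is almost contained in every member. Martin's axiom implies that $\mathfrak p=2^{\aleph_0}$.

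\begin{corollary}\label{cor63}
Assume that the Banach space $Z$ has a Markushevich basis, or that its density is less than $\mathfrak p$. Then every sequentially nondegenerate closed convex subset of $Z$ is of finite codimension if and only if $Z$ has property (C).
\end{corollary}

\begin{proof}
The necessity of (C) follows from Theorem \ref{thm22}. Assume that $Z$ has (C). By Lemma \ref{lem42}, it is enough to show that a multiplier sequence $(\lambda_n,p_n)_n$ which clusters at the origin has a subsequence which converges to it.

In the first case this holds because $[0,1]\times B_{Z^*}$ is a Corson compact. In the second case, let $D$ be a dense subset of $Z$ with $|D|<\mathfrak p$. The sets $\{n:\lambda_n+|p_n(z)|<1/k\}$, for $z\in D$ and $k\geq1$, have infinite finite intersections. An infinite set which is almost contained in all of them gives the required subsequence.
\end{proof}

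\end{document}
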